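# Limits of updatable conditioning for Matérn prediction problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora and Geoga showed that Gaussian process prediction in a region separated from the data can be made almost exact by conditioning on a few linear combinations of the data. Their combinations are tuned to the complete design. This work asks how much compression is possible if the summary must remain accurate after further measurements arrive at unforeseen locations. We consider a known Matérn model of smoothness $\nu$ in dimension $d\ge2$, with fixed Gaussian noise, and take the worst case over designs in a bounded region. For the exponential covariance in the plane, the smallest relative loss in conditional variance that $r$ combinations can guarantee for all sample sizes has exact order $1/\log r$, and bin averages attain it. For rougher planar models the loss is polynomial in $1/r$. In all other cases, a small fixed loss requires $n^{(d-1)/(2\nu+d-1)+o(1)}$ combinations of $n$ measurements, and this many suffice. The lower bounds hold at a single prediction point and extend to nonlinear summaries of $r$ bits. The logarithmic upper bound rests on a near-contraction inequality in the Sobolev space $H^{3/2}$.

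## 1 Introduction

Spatial datasets often arrive in batches, and one would like to compress each batch without waiting for the next. Let $f$ be a mean-zero Gaussian process (GP) on $\mathbb R^d$ with covariance function $K$, measured as

$$y_i=f(x_i)+\varepsilon_i,\qquad \varepsilon\sim\mathcal N(0,\tau^2I_n),\quad \tau>0,$$

at locations $\mathcal S=(x_1,\dots,x_n)$ in a region $\mathcal D$. Let $\mathbf f$ be the vector of values of $f$ at $m$ points of a region $\mathcal D'$ at positive distance from $\mathcal D$.

Arora and Geoga [2] approximate the distribution $\mathbf f\mid y$ by $\mathbf f\mid s$, where $s=Q^Ty\in\mathbb R^r$ and the columns of $Q$ span the kriging weights for interpolation nodes in $\mathcal D'$. Their error is controlled by the error of a polynomial expansion of $K$ away from the origin, so it decays very rapidly. They liken $s$ to a sufficient statistic.

A sufficient statistic has a further property: it can stand in for its batch whatever is measured later. The weights in $Q$, however, come from linear solves involving the whole design, and they change when new locations are added. It is natural to ask whether a better $Q$ could keep the rapid convergence and also survive such updates.

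In this work we show that it cannot for Matérn models with $d\ge2$, and we determine what is possible instead. Call a summary *$\delta$-updatable* if, for every second batch, using it in place of $y$ inflates conditional variances on $\mathcal D'$ by a factor of at most $1+\delta$. The locations of the first batch are kept, and only its responses are compressed. For fixed $\tau$ and small $\delta$, the worst-case number $r$ of linear combinations needed is as follows.

| Model | Number of combinations |
|---|---|
| $d=2,\ \nu<1/2$ | $c\,\delta^{-1/(1-2\nu)}\le \sup_n r\le \delta^{-C}$ |
| $d=2,\ \nu=1/2$ (exponential) | $e^{c/\delta}\le \sup_n r\le e^{C/\delta}$ |
| $d=2,\ \nu>1/2$, or $d\ge3$ | $r=n^{(d-1)/(2\nu+d-1)+o(1)}$ as $n\to\infty$ |

The lower bounds already hold for one prediction point. If the second batch's locations were known in advance, a single linear combination would then be exact.

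Several lines of earlier work are related. Optimal projections for a known design are studied in [10], and summaries that merge exactly are available for low-rank models [12]. Bounds on the number of inducing points [6] concern the whole posterior process, and the one-pass memory bounds of [13] concern global estimation rates. Neither covers prediction away from the data.

The closest upper bound we know of comes from the effective dimension. Keeping the eigenvectors of $K(\mathcal S,\mathcal S)$ with eigenvalue above $\delta\tau^2$ gives a $\delta$-updatable summary. By the sharp bounds of Janz, Akhavan and Tsybakov [11], its size is $\mathcal O(n^{d/(2\nu+d)})$. Our upper bounds have a smaller exponent of $n$ in every case. The sources of the techniques are credited where they are used.

Section 2 gives the lower bound and the matching upper bound for the exponential model. Section 3 constructs summaries for the other models, and Section 4 discusses what remains open. All proofs are in the appendix.

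## 2 Conditioning on Updatable Summaries

Throughout, $d\ge2$, the set $\mathcal D$ is compact with nonempty interior, and $\mathcal D'$ is nonempty and at positive distance from $\mathcal D$. Put $a=\nu+d/2$. After rescaling coordinates and responses, the Matérn covariance and the norm of its reproducing kernel Hilbert space $H=H^a(\mathbb R^d)$ are

$$K(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}(1+|\omega|^2)^{-a}d\omega,\qquad \|u\|^2=\int(1+|\omega|^2)^a|\hat u(\omega)|^2d\omega .$$

Positive constants $c,C$ may depend on $d,\nu,\mathcal D,\mathcal D'$. Unless stated otherwise, they do not depend on the designs or on $\tau$.

A *second batch* $z$ consists of measurements at any finite list $\mathcal S_2$ of points of $\mathbb R^d$, with independent noise of variance $\tau^2$. The summary $s=Q^Ty$ is $\delta$-updatable if

$$V[\mathbf f\mid s,z]\preceq(1+\delta)\,V[\mathbf f\mid y,z]\tag{1}$$

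for every second batch and every finite set of prediction points in $\mathcal D'$. Here $V$ denotes conditional covariance. The expected Kullback–Leibler divergence from $\mathbf f\mid y,z$ to $\mathbf f\mid s,z$ is half the log ratio of the determinants of these matrices. So (1) bounds it by $m\delta/2$, and for $m=1$ the two error measures are equivalent.

### 2.1 Probabilistic idea: a second pass along the same track

Suppose the first batch lies along a straight track in the plane. It says nothing about the part of $f$ that is odd under reflection in the track. Now let a second batch follow the same track, with a tiny sideways offset whose sign varies at random among $N$ segments.

Alone, the second batch also says little about the odd part, since the effect of the offsets is confounded with the roughness of $f$ along the track. Subtracting the first batch removes this confounding and reveals the average cross-track slope, which is informative far from the track. The subtraction needs the inner product of $y$ with the sign pattern, and a small summary cannot anticipate that pattern.

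The average slope over $N$ segments has bounded variance if $a>3/2$, variance of order $\log N$ if $a=3/2$, and polynomially growing variance if $a<3/2$. This produces the three regimes. Nearly coincident observations also appear in Stein's counterexamples to screening [15].

### 2.2 Efficiency analysis with arbitrary summaries

For the lower bound, $s$ may be any function of $y$ and of independent randomness. Define

$$\operatorname{size}(s)=\tau^{-2}\,\mathbb E\,\big|\mathbb E[\varepsilon\mid s,f]\big|^2 .$$

This is a normalized trace of Fisher information, as used by Barnes, Han and Özgür [3].

If $s=Q^Ty$, then $\mathbb E[\varepsilon\mid s,f]$ is an orthogonal projection of $\varepsilon$, and the size is the rank of $Q$. If $s$ consists of $b$ bits, the size is at most $2b\log2$. Indeed, a distribution with mean $v$ has divergence at least $|v|^2/(2\tau^2)$ from $\mathcal N(0,\tau^2I)$, and the mutual information $I(\varepsilon;s\mid f)$ is at most $b\log2$.

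For $r\ge1$, set

$$L(r)=\begin{cases}1,&a>3/2,\\ \log(2+r),&a=3/2,\\ r^{1-2\nu},&a<3/2.\end{cases}$$

The last two cases occur only for $d=2$.

**Theorem 1.** *Fix $x_0\in\mathcal D'$, on which the constants may depend. Let $r\ge1$ satisfy $\tau^2r^{2\nu/(d-1)}\ge1$. There is a first batch of*

$$n\le C\tau^2r^{1+2\nu/(d-1)}$$

*distinct locations in $\mathcal D$ with the following property. For every summary $s$ of size at most $r$, there is a second batch of $n$ locations in $\mathcal D$ such that*

$$\mathbb E\big(f(x_0)-\mathbb E[f(x_0)\mid s,z]\big)^2\ \ge\ V[f(x_0)\mid y,z]+\frac{c}{L(r)} .$$

*The second design is obtained by moving each point of the first by at most $\tau\sqrt{2/n}$.*

The theorem covers every predictor based on sums $\sum_i\phi_j(x_i)y_i$ of $r$ fixed features, because such sums over both batches are functions of $(s,z)$. It also shows that approximate knowledge of the future design is not enough. When $a>3/2$, taking $\tau^2=r^{-2\nu/(d-1)}$ gives $n\le Cr$. Uniformly over noise levels, therefore, only a constant factor of compression is possible.

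### 2.3 Efficiency analysis with bin averages

The upper bounds use a variational form of the conditional variance. Let $\Pi$ be the orthogonal projection onto the columns of $Q$, and define quadratic forms on $H$ by

$$\begin{aligned}\mathcal E(u)&=\|u\|^2+\tau^{-2}|u(\mathcal S)|^2+\tau^{-2}|u(\mathcal S_2)|^2,\\ \mathcal E'(u)&=\|u\|^2+\tau^{-2}|\Pi u(\mathcal S)|^2+\tau^{-2}|u(\mathcal S_2)|^2.\end{aligned}$$

For a finite linear combination $g$ of point evaluations, the Woodbury identity gives

$$V[g(f)\mid y,z]=\sup_{u\ne0}\frac{g(u)^2}{\mathcal E(u)},\qquad V[g(f)\mid s,z]=\sup_{u\ne0}\frac{g(u)^2}{\mathcal E'(u)}.\tag{2}$$

To show that bin averages lose little, we must turn a function with small bin averages into one with small values, while barely increasing its norm. Soft thresholding gives the small values. But truncation is bounded on $H^a$ only for $a<3/2$ [5], and the planar exponential model sits exactly at the endpoint. The remedy is to average the threshold over many scales. For $J>0$ and $|t|\le1$, let

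$$\Gamma_J(t)=\frac1J\int_0^J\operatorname{sgn}(t)\,(|t|-e^{-\lambda})_+\,d\lambda,$$

and write $|u|_{3/2}^2=\int|\omega|^3|\hat u|^2d\omega$.

**Proposition 1.** *In any dimension, if $u\in H^{3/2}$ is real and compactly supported and $|u|\le1$, then*

$$|\Gamma_J\circ u|_{3/2}\le(1+3/J)\,|u|_{3/2}.$$

The proof extends a function on the line to a nearly holomorphic map of the half-plane, of the kind used by Reich and Chen [14]. The main error term then vanishes by the divergence theorem.

**Theorem 2.** *Let $d=2$ and $\nu=1/2$. Partition the plane into a grid of squares of side $\ell\le1/2$, and let $s$ list the averages of the responses in the nonempty squares. For every design in $\mathcal D$ and every $\tau>0$, this summary has at most $C\ell^{-2}$ entries and is $\delta$-updatable with*

$$\delta=\frac{C}{\log(1/\ell)}.$$

The bins do not depend on the design, so any number of batches in $\mathcal D$ can be merged with the same guarantee. By Theorem 1, neither adapting to the first design nor using a nonlinear summary improves the worst-case order $1/\log r$.

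## 3 Assembly of $Q$ without linear solves

For $a>3/2$, Theorem 1 forces a summary to keep fine detail on data near hypersurfaces. The next construction discards fine detail wherever the data are thicker than a hypersurface at sufficiently many scales. It is a pruned version of the adaptive partitions of Birman and Solomyak [4].

Let $k=\lfloor a\rfloor$ and $\mu=\tau^{-2}\sum_i\delta_{x_i}$, where $\delta_x$ is the unit mass at $x$. Fix $\ell_0\in(0,1]$ with $2\sqrt d\,\ell_0<\operatorname{dist}(\mathcal D,\mathcal D')$. For an integer $B\ge2$, consider the nested grids of half-open cubes of side $\ell_j=\ell_0B^{-j}$ at levels $j\ge0$. Write $\ell_T$ for the side of a cube $T$.

We use Wongkew's theorem [16] in the following form. For a nonzero polynomial of degree at most $k$, the points of the unit cube within distance $t$ of its zero set have volume at most $C(d,k)\,t$. Hence there is $A=A(d,k)\ge1$, independent of $B$, such that the zero set meets the closures of at most $AB^{d-1}$ children of any cube.

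Call $T$ *resolved* if $\mu(T)\ell_T^{2\nu}\ge1$, and *thick* if it has more than $AB^{d-1}$ resolved children. The parent of a resolved cube is resolved.

**Algorithm 1** (with integer parameter $J\ge1$).

1. Mark the thick cubes. If $d=2$ and $\nu<1/2$, mark all resolved cubes instead.
2. Start from the level-0 cubes meeting $\mathcal D$. Recursively split each resolved cube into its children, unless it lies in $J$ marked cubes, counting itself.
3. Split each resulting leaf through $J$ further levels, and call the pieces *cells*.
4. For each cell $T$ and each monomial $P$ of degree at most $k$, record $\sum_{x_i\in T}P(x_i)y_i$.

**Theorem 3.** *Fix $\kappa>0$, on which the constants may depend, and let $0<\delta<1/2$. For a suitable constant $B$ and $J=\lceil C\log(1/\delta)\rceil$, Algorithm 1 gives a $\delta$-updatable summary for every design of $n$ points in $\mathcal D$, with*

$$r\le\delta^{-C}\,(1+n/\tau^2)^{\frac{d-1}{2\nu+d-1}+\kappa}.$$

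*If $d=2$ and $\nu<1/2$, then $r\le\delta^{-C}$.*

Let $r_n(\delta)$ be the least $r$ such that every design of at most $n$ points in $\mathcal D$ has a $\delta$-updatable summary of $r$ linear combinations.

**Corollary 1.** *Fix $\tau>0$, on which the constants may now depend. For all sufficiently small $\delta$:*

1. *If $d=2$ and $\nu<1/2$, then $c\,\delta^{-1/(1-2\nu)}\le\sup_nr_n(\delta)\le\delta^{-C}$.*
2. *If $d=2$ and $\nu=1/2$, then $e^{c/\delta}\le\sup_nr_n(\delta)\le e^{C/\delta}$.*
3. *Otherwise, $c\,n^\gamma\le r_n(\delta)\le n^{\gamma+o(1)}$ as $n\to\infty$, where $\gamma=(d-1)/(2\nu+d-1)$.*

In the plane, the exponent of $n$ is zero for $\nu\le1/2$ and tends to $1/2$ as $\nu$ decreases to $1/2$. For the model with $\nu=3/4$ in the opening example of [2], it is $2/5$, compared with $4/7$ from the effective dimension.

## 4 Discussion

For the Matérn models considered here, the rapid convergence in [2] depends on knowing the complete design when $Q$ is formed. Without that knowledge, even nonlinear summaries converge slowly or not at all, uniformly over designs and sample sizes.

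The results are sharp in order for the exponential model and sharp in exponent for $a>3/2$. We have not removed the factor $n^{o(1)}$, and the two polynomial exponents for $d=2$, $\nu<1/2$ do not match. The lower bounds use designs near a hyperplane and say nothing about uniformly scattered locations. The upper bounds count response summaries only, and do not address the cost of storing locations or forming the covariance matrix of $s$.

## Appendix A. Proofs for Section 2

### Proof of Theorem 1

**The designs.** Choose coordinates so that $[-2\rho,2\rho]^d\subset\mathcal D$ for some $0<\rho\le1$, and so that $x_0$ is a positive multiple of $e_d$. Let $\beta\in(0,1)$ be small. Until the last step, constants do not depend on $\beta$. Put

$$N_0=\lceil(r/\beta)^{1/(d-1)}\rceil,\quad N=N_0^{d-1},\quad h=\rho/N_0,\quad L=L(N),$$

$$\eta^2=\frac{\beta h^{2\nu}}{NL},\qquad n_0=\Big\lceil\frac{\tau^2}{\beta h^{2\nu}}\Big\rceil,\qquad n=Nn_0.$$

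In all three regimes $\eta^2/h^2=\beta\rho^{1-d}h^{2a-3}/L\le C\beta$, so we may assume $\eta\le h/8$. The hypothesis on $r$ gives $\tau^2\ge h^{2\nu}$, and therefore

$$\frac1L\le\frac{n\eta^2}{\tau^2}\le\frac2L.\tag{3}$$

Let $p_1,\dots,p_N$ be the points of $h\{1,\dots,N_0\}^{d-1}\times\{0\}$. For each $i$, the first batch has $n_0$ distinct locations $p_{il}$ in the hyperplane $\{x_d=0\}$, within $h/8$ of $p_i$. The second batch has the locations $p_{il}+\xi_i\eta e_d$, where the $\xi_i$ are uniform signs, independent of each other and of everything else. It suffices to prove the bound on average over $\xi$.

**Reduction to the odd part.** Let $R$ be reflection in the hyperplane, and set

$$Y=\tfrac12\big(f(x_0)-f(Rx_0)\big),\qquad \mathcal F=\sigma(\xi,y,s,z),\qquad\mathcal G=\sigma(\xi,s,z).$$

The average excess mean squared error is $\mathbb E(\mathbb E[f(x_0)\mid\mathcal F]-\mathbb E[f(x_0)\mid\mathcal G])^2$.

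The map $(f,\xi)\mapsto(f\circ R,-\xi)$ preserves the probability measure and fixes $y,s,z$. It therefore commutes with both conditional expectations. Under this map $Y$ is odd and $f(x_0)-Y$ is even, so their contributions are orthogonal. The average excess is thus at least

$$\mathbb E\big(\mathbb E[Y\mid\mathcal F]^2\big)-\mathbb E\big(\mathbb E[Y\mid\mathcal G]^2\big).\tag{4}$$

Let $u_0(x)=\operatorname{Cov}(Y,f(x))=\frac12(K(x-x_0)-K(x+x_0))$. On $[-2\rho,2\rho]^d$ this function is smooth and odd in $x_d$. Also $\partial_du_0>0$ there, because $K$ has negative radial derivative. Hence the numbers $w_{il}=u_0(p_{il}+\eta e_d)$ lie in $[c\eta,C\eta]$.

**The full data.** Define

$$W=\frac1{n\eta}\sum_{i,l}\xi_i(z_{il}-y_{il}).$$

Then $\mathbb E[YW]=(n\eta)^{-1}\sum w_{il}\ge c$. By (3), the noise contributes at most $2L$ to $\mathbb EW^2$.

On bounded sets, the Matérn covariance satisfies

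$$K(0)-K(x)\le C|x|^{2-t},\qquad|\nabla^2K(x)|\le C|x|^{-t},$$

with $t=2-2\nu$ if $\nu<1$, and with any fixed $t\in(0,1)$ if $\nu\ge1$. Apply the first bound to increments in the same cluster and the second to increments in different clusters. This gives

$$\mathbb EW^2\le2L+\frac{C\eta^{-t}}N+\frac C{N^2}\sum_{i\ne j}|p_i-p_j|^{-t}.$$

The last term is at most $CL$, since the three regimes correspond to $t<d-1$, $t=d-1$ and $t>d-1$.

If $\nu<1$, then $\eta^{-t}/N=(\eta/h)^{2\nu}L/\beta\le C\beta^{\nu-1}L$. If $\nu\ge1$, then $L=1$, and for a sufficiently small fixed $t$,

$$\eta^{-t}/N=\beta^{-t/2}(Nh^{-2\nu})^{t/2}/N\le C\beta^{-1/2}.$$

With $\nu_0=\min(\nu,1/2)$, Cauchy–Schwarz now gives

$$\mathbb E\big(\mathbb E[Y\mid\mathcal F]^2\big)\ge\frac{(\mathbb E[YW])^2}{\mathbb EW^2}\ge\frac{c\beta^{1-\nu_0}}L.\tag{5}$$

**The summary.** Let $\chi$ be smooth, supported in $\{|x|<1/2\}$, and equal to one on $\{|x|\le1/4\}$. Define

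$$w(x)=u_0(x_1,\dots,x_{d-1},\eta)\sum_i\xi_i\,\chi\big((x-p_i)/h\big).$$

The bumps have disjoint supports. On these supports the first factor and its derivatives are $\mathcal O(\eta)$. Interpolation between $L^2$ and $H^{\lceil a\rceil}$ gives

$$\|w\|^2\le CN\eta^2h^{-2\nu}=C\beta/L.$$

The function $u_0-w$ vanishes on the second design and equals $-\xi_iw_{il}$ at $p_{il}$.

Let $I$ be the isometry from $H$ to the Gaussian space of $f$ defined by $\operatorname{Cov}(I(v),f(x))=v(x)$. Put

$$X=\tau^{-2}\sum_{i,l}\xi_iw_{il}\varepsilon_{il}.$$

Given $\xi$, the centered Gaussian variable $I(u_0-w)+X$ is uncorrelated with $y$ and $z$. Its conditional expectation given $\mathcal F$ is therefore zero. Since $Y=I(u_0)$,

$$\mathbb E[Y\mid\mathcal G]=\mathbb E[I(w)-X\mid\mathcal G].$$

Let $\hat\varepsilon=\mathbb E[\varepsilon\mid s,f]$. The signs and the noise of the second batch are independent of $(f,\varepsilon,s)$, so

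$$\mathbb E[X\mid\mathcal G,f]=\tau^{-2}\sum_{i,l}\xi_iw_{il}\hat\varepsilon_{il}.$$

Averaging over the signs and using (3), the second moment of this variable is

$$\tau^{-4}\sum_i\mathbb E\Big(\sum_lw_{il}\hat\varepsilon_{il}\Big)^2\le\frac{Cn_0\eta^2r}{\tau^2}\le\frac{Cr}{NL}\le\frac{C\beta}L.$$

Hence $\mathbb E(\mathbb E[Y\mid\mathcal G]^2)\le C\beta/L$.

**Conclusion.** Combining this with (5), we may fix $\beta$ so small that (4) is at least $c/L$. Then $N\le Cr$, which gives $L\le CL(r)$ and $n\le C\tau^2r^{1+2\nu/(d-1)}$. The bound on the displacement $\eta$ follows from (3). ∎

### Proof of Proposition 1

First let $u\in C_c^\infty(\mathbb R)$. Let $P(x,t)$ be its Poisson extension to $t\ge0$, and set

$$G=P_x,\qquad Z=P-tP_t+itP_x,\qquad M=(J+\log|Z|)_+.$$

The gradient of the Poisson kernel has modulus $1/(\pi(x^2+t^2))$. Hence $t|\nabla P|\le1$, so $|Z|\le2$ and $M\le J+1$. The map $Z$ is smooth up to the boundary and tends to zero at infinity. Thus $M$ is Lipschitz, with compact support in the closed half-plane.

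Since $P_{tt}=-P_{xx}$, differentiation gives

$$Z_x+iZ_t=2t(iG_x-G_t).$$

Where $Z\ne0$, let $\theta$ be a local branch of $\arg Z$, and put $X=(\theta_t,-\theta_x)$. This vector field does not depend on the branch and has zero divergence. Its normal component vanishes on $t=0$, because $Z=u$ is real there. The function $MG^2$ has compact support in $\{Z\neq0\}$, so the divergence theorem gives

$$\iint X\cdot\nabla(MG^2)=0.\tag{6}$$

The two components of $\nabla\log|Z|-X$ are the real and imaginary parts of $(Z_x+iZ_t)/Z$. Also $|Z|\ge|\operatorname{Im}Z|=t|G|$. On $\{M>0\}$ it follows that

$$|G|\,|\nabla M-X|=\frac{2t|G|\,|\nabla G|}{|Z|}\le2|\nabla G|.\tag{7}$$

On $\{M=0\}$ we have $\nabla(MG^2)=0$ almost everywhere.

Now use the identities

$$|\nabla(MG)|^2-M^2|\nabla G|^2=\nabla M\cdot\nabla(MG^2),\qquad\nabla(MG^2)=G\big(\nabla(MG)+M\nabla G\big).$$

Together with (6) and (7), they give, in the norm of $L^2$ of the half-plane,

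$$\|\nabla(MG)\|_2^2-\|M\nabla G\|_2^2\le2\|\nabla G\|_2\big(\|\nabla(MG)\|_2+\|M\nabla G\|_2\big).$$

Therefore

$$\|\nabla(MG)\|_2\le\|M\nabla G\|_2+2\|\nabla G\|_2\le(J+3)\|\nabla G\|_2.$$

Plancherel's theorem gives $\|\nabla G\|_2=|u|_{3/2}$. Since $J\Gamma_J'(v)=(J+\log|v|)_+$, the boundary value of $MG$ is $J(\Gamma_J\circ u)'$. The harmonic extension minimizes Dirichlet energy, so $J|\Gamma_J\circ u|_{3/2}\le\|\nabla(MG)\|_2$. This proves the inequality on the line.

For smooth $u$ in higher dimensions, apply the squared inequality on every line parallel to a unit vector $e$, and integrate over these lines. This gives the inequality for the form $\int|\omega\cdot e|^3|\hat u|^2$. Averaging over $e$ gives it for $|u|_{3/2}^2$.

For general $u$, mollify. This preserves $|u|\le1$, and the mollifications converge in $H^{3/2}$. Their compositions with the Lipschitz map $\Gamma_J$ converge in $L^2$, so Fatou's lemma finishes the proof. ∎

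### Proof of Theorem 2

The number of nonempty squares is at most $C\ell^{-2}$ because $\mathcal D$ is bounded. Set $J=\frac12\log(1/\ell)$. By (2), it suffices to find, for each nonzero $u\in H$, a function $v$ that equals $u$ on $\mathcal D'$ and satisfies $\mathcal E(v)\le(1+C/J)\mathcal E'(u)$.

By homogeneity, we may take $\|u\|$ equal to a small fixed constant. Sobolev embedding then gives $|u|\le1$ and $|u(x)-u(x')|\le\frac12|x-x'|^{1/2}$. So $u$ oscillates by at most $e^{-J}$ on each square.

Fix $\zeta\in C_c^\infty$ with $0\le\zeta\le1$, equal to one on $\mathcal D$ and to zero on $\mathcal D'$. Define

$$w=\Gamma_J(\zeta u)-\zeta u,\qquad v=u+\zeta w.$$

Then $v=u$ on $\mathcal D'$, and $|v|\le|u|$ everywhere. At a first-batch location,

$$|v(x_i)|=|\Gamma_J(u(x_i))|\le(|u(x_i)|-e^{-J})_+\le|(\Pi u(\mathcal S))_i|.$$

Thus both data terms of $\mathcal E(v)$ are bounded by those of $\mathcal E'(u)$. It remains to show that $\|v\|^2-\|u\|^2\le C/J$.

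The function $-w$ is the average over $\lambda\in[0,J]$ of $\zeta u$ clipped to $[-e^{-\lambda},e^{-\lambda}]$. Each clipped function has $L^2$ norm at most $Ce^{-\lambda}$ and $H^1$ norm at most $C$. By interpolation, its $H^{1/2}$ norm is at most $Ce^{-\lambda/2}$. Hence

$$\|w\|_{H^{1/2}}\le C/J.\tag{8}$$

Since $0\le(1+|\omega|^2)^{3/2}-|\omega|^3\le C(1+|\omega|)$, Proposition 1 and (8) give

$$2\langle\zeta u,w\rangle+\|w\|^2=\|\Gamma_J(\zeta u)\|^2-\|\zeta u\|^2\le C/J.\tag{9}$$

In particular $\|w\|\le C$.

The commutator of $(1-\Delta)^{p/2}$ with multiplication by $\zeta$ has order $p-1$. Taking $p=3$ and $p=3/2$ gives

$$|\langle u,\zeta w\rangle-\langle\zeta u,w\rangle|\le C\|u\|\,\|w\|_{H^{1/2}},\qquad\|\zeta w\|\le\|w\|+C\|w\|_{H^{1/2}}.$$

Combining these with (8) and (9) yields $\|v\|^2-\|u\|^2=2\langle u,\zeta w\rangle+\|\zeta w\|^2\le C/J$. ∎

## Appendix B. Proofs for Section 3

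Choose $B$ so that $A\le B^\kappa$. If $d=2$ and $\nu<1/2$, also require $2AB^{2\nu-1}\le1/2$. Constants below may depend on $B$, but not on $J$.

Let $\mathcal T$ be the finite set of resolved cubes reached in step 2 of Algorithm 1, and let $\mathcal M\subset\mathcal T$ be the marked ones. We regard $\Pi$ as the projection in $L^2(\mu)$ onto functions that are polynomials of degree at most $k$ on each cell. Let $T^*$ be the closed concentric triple of $T$, and define

$$\|u\|_T^2=\ell_T^{-2\nu}\sup_{T^*}|u|^2+\sum_{|\alpha|<a}\ell_T^{2|\alpha|-2a}\int_{T^*}|\partial^\alpha u|^2,\qquad\|u\|_*^2=\|u\|^2+\sum_{T\in\mathcal M}\|u\|_T^2.$$

The first lemma is a standard multiscale approximation bound; compare [8].

**Lemma 1.** *For $u\in H$, there are polynomials $P_T$ of degree at most $k$ such that $b_T=\|u-P_T\|_T$ satisfies $\sum_Tb_T^2\le C\|u\|^2$. The sum is over all cubes of all levels.*

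*Proof.* Fix $a_1$ with $\max(d/2,\lceil a\rceil-1)<a_1<a$. At level $j$, split $u=u^-+u^+$ into the frequencies below and above $1/\ell_j$. Rescaled Sobolev embedding and the bounded overlap of the $T^*$ give

$$\sum_{T\text{ of level }j}\|u^+\|_T^2\le C\ell_j^{2a_1-2a}\int_{|\omega|>1/\ell_j}|\omega|^{2a_1}|\hat u|^2.$$

The Bramble–Hilbert lemma gives $P_T$ with

$$\|u^--P_T\|_T^2\le C\ell_j^{2(k+1-a)}\int_{T^*}|\nabla^{k+1}u^-|^2.$$

The sum of $b_T^2$ over level $j$ is therefore at most

$$C\int|\omega|^{2a}|\hat u|^2\min\big\{(\ell_j|\omega|)^{2(k+1-a)},(\ell_j|\omega|)^{-2(a-a_1)}\big\}\,d\omega.$$

The sum of these minima over $j$ is bounded uniformly in $\omega$. ∎

The next lemma is an inequality of Fefferman–Phong type [9].

**Lemma 2.** *For all $u\in H$, $\|u\|_*^2\le C\mathcal E'(u)\le C\mathcal E(u)$.*

*Proof.* The second inequality holds because $\Pi$ is an orthogonal projection.

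Let $\mathcal T^+$ consist of $\mathcal T$ and the resolved children of its members. Each $T\in\mathcal T^+$ is a union of cells, so $u$ and $\Pi u$ have the same $\mu$-average $\bar u_T$ on $T$. The quantity $\mu(T)\ell_T^{2\nu}$ is at least one on $\mathcal T^+$, and it grows by a factor of at least $B^{2\nu}$ from child to parent. By Jensen's inequality,

$$\sum_{T\in\mathcal T^+}\ell_T^{-2\nu}\bar u_T^2\le\int(\Pi u)^2\sum_{T\in\mathcal T^+}\frac{1_T}{\mu(T)\ell_T^{2\nu}}\,d\mu\le C\mathcal E'(u).\tag{10}$$

Let $T\in\mathcal T$ be thick. No nonzero polynomial of degree at most $k$ has a zero in the closure of every resolved child $T'$. There are finitely many possible configurations of children. Compactness and scaling therefore give

$$\|P\|_T\le C\ell_T^{-\nu}\max_{T'}\min_{\overline{T'}}|P|$$

for all such polynomials. By the intermediate value theorem, the minimum is at most $|\bar P_{T'}|$. Applying this to $P_T$ gives

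$$\|u\|_T+\|P_T\|_T\le Cb_T+C\ell_T^{-\nu}\max_{T'}|\bar u_{T'}|.\tag{11}$$

By (10) and Lemma 1, the squares of these quantities sum to at most $C\mathcal E'(u)$. This proves the lemma when only thick cubes are marked.

Now let $d=2$ and $\nu<1/2$, so that $P_T$ is affine. Put $q_T=\ell_T^{1-\nu}|\nabla P_T|$. For $T\in\mathcal T$ we have $\|u\|_T\le C(q_T+\ell_T^{-\nu}|\bar u_T|+b_T)$, so it suffices to bound $S=\sum_{T\in\mathcal T}q_T^2$.

For a child $T'$ of $T$, comparing $P_T$ with $P_{T'}$ on $T'$ gives

$$q_{T'}^2\le2B^{2\nu-2}q_T^2+C(b_T^2+b_{T'}^2).$$

If $T$ is not thick, it has at most $AB$ resolved children, so the first terms sum to at most $q_T^2/2$. Thick parents are controlled by (11), and level 0 contributes at most $C\|u\|^2$. Hence $S\le S/2+C\mathcal E'(u)$. ∎

Let $\phi_T\ge0$ be a rescaled copy of a fixed smooth bump, equal to one on $T$ and supported in $T^*$. Set

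$$\Phi=\sum_{T\in\mathcal M}\phi_T.$$

Then $\Phi=0$ on $\mathcal D'$, and $\Phi\ge J$ on every resolved leaf of step 2. We extend the inner product of $H$ bilinearly to complex functions.

**Lemma 3.** *There is a constant $\theta_0\in(0,1]$ with the following property. Let $\theta\in[-\theta_0,\theta_0]$, and let $F_1,F_2$ be smooth complex functions with $|F_1^{(p)}(t)|\le e^{\theta t}$ and $|F_2^{(p)}(t)|\le e^{-\theta t}$ for $t\ge0$ and $0\le p\le k+1$. Then*

$$|\langle F_1(\Phi)u,F_2(\Phi)v\rangle|\le C\|u\|_*\|v\|_*.$$

*Proof.* Let $U_j$ be the union of the $T^*$ with $T\in\mathcal M$ of level $j$. Let $\lambda(x)$ be the largest $1/\ell_j$ with $x\in U_j$, or zero if there is none. Summing a geometric series gives $|\partial^\gamma\Phi|\le C\lambda^{|\gamma|}$ for $\gamma\ne0$. For $0<t\le a-|\alpha|$,

$$\int\lambda^{2t}|\partial^\alpha u|^2\le\sum_j\ell_j^{-2t}\int_{U_j}|\partial^\alpha u|^2\le\|u\|_*^2.\tag{12}$$

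For $|\alpha|\le k$, the derivative $\partial^\alpha(F_1(\Phi)u)$ is a sum of boundedly many terms $F_1^{(p)}(\Phi)w$. Here either $p=0$ and $w=\partial^\alpha u$, or

$$w=\partial^{\gamma_0}u\prod_{i=1}^p\partial^{\gamma_i}\Phi,\qquad q:=\sum_{i=1}^p|\gamma_i|=|\alpha|-|\gamma_0|\ge1,$$

with $\gamma_1,\dots,\gamma_p\ne0$. By (12), $\|w\|_2\le C\|u\|_*$. The same holds for $F_2$ and $v$, and the exponential factors cancel in products. This bounds the $L^2$ pairings of all derivatives up to order $k$, which proves the lemma when $a$ is an integer.

Otherwise write $a=k+\sigma$ with $0<\sigma<1$. We claim that each $w$ satisfies

$$\|w\|_{H^\sigma}^2+\int\lambda^{2\sigma}|w|^2\le C\|u\|_*^2.\tag{13}$$

The integral is bounded by (12), and the first term is immediate if $p=0$.

If $p\ge1$, expand each factor $\Phi$ by levels and group the products by their finest level. This gives $w=\sum_jw_j$, where $w_j=m_j\partial^{\gamma_0}u$ and $|m_j|+\ell_j|\nabla m_j|\le C\ell_j^{-q}1_{U_j}$. Since

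$$\sum_j\ell_j^{2\sigma}(1+\ell_j^2|\omega|^2)^{-1}\le C(1+|\omega|)^{-2\sigma},$$

Cauchy–Schwarz on the Fourier side gives

$$\|w\|_{H^\sigma}^2\le C\sum_j\ell_j^{-2\sigma}\big(\|w_j\|_2^2+\ell_j^2\|\nabla w_j\|_2^2\big).$$

Now (12), with $t=q+\sigma$ and $t=q+\sigma-1$, proves (13).

Subordination to the heat kernel gives

$$(1+|\omega|^2)^\sigma=1+\int(1-\cos(\omega\cdot x))\,\Lambda(x)\,dx,\qquad0\le\Lambda(x)\le C|x|^{-d-2\sigma}.$$

Apart from the $L^2$ pairings already handled, it therefore suffices to bound, for $|\alpha|\le k$,

$$\iint\frac{\big|[\partial^\alpha(F_1(\Phi)u)]_{x'}^x\big|\ \big|[\partial^\alpha(F_2(\Phi)v)]_{x'}^x\big|}{|x-x'|^{d+2\sigma}}\,dx\,dx',\tag{14}$$

where $[w]_{x'}^x=w(x)-w(x')$. By symmetry, at the cost of a factor two, we restrict to $\lambda(x')\le\lambda(x)$. On this set,

$$D:=|\Phi(x)-\Phi(x')|\le C\sum_{j:\,1/\ell_j\le\lambda(x)}\min\{1,|x-x'|/\ell_j\}\le C\log(1+\lambda(x)|x-x'|).$$

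For small enough $\theta_0$, it follows that

$$\int_{\lambda(x')\le\lambda(x)}D^2e^{2\theta_0D}|x-x'|^{-d-2\sigma}dx'\le C\lambda(x)^{2\sigma}.\tag{15}$$

The mean value theorem gives

$$\big|[F_1^{(p)}(\Phi)w]_{x'}^x\big|\le e^{\theta\Phi(x')}\Big(\big|[w]_{x'}^x\big|+De^{\theta_0D}|w(x)|\Big).$$

The same bound holds for $F_2$, with $-\theta$ in place of $\theta$. The leading exponentials cancel in (14). Cauchy–Schwarz, (13) and (15) complete the proof. ∎

### Proof of Theorem 3

**Accuracy.** Fix a second batch and a finite linear combination $g$ of evaluations in $\mathcal D'$. We use $\mathcal E$ and $\mathcal E'$ also for the associated bilinear forms. Let $u,u'\in H$ satisfy $\mathcal E(u,\cdot)=g=\mathcal E'(u',\cdot)$. By (2), the two conditional variances are

$$V=g(u)=\mathcal E(u),\qquad V'=g(u')=\mathcal E'(u')\ge V.$$

We first use the exponential weight argument of Agmon and Combes–Thomas [1, 7]. For real $w\in H$, the function $\zeta\mapsto\langle e^{-\zeta\Phi}w,e^{\zeta\Phi}w\rangle$ is entire. By Lemmas 2 and 3, it is bounded by $C\mathcal E(w)$ on the disc $|\zeta|\le\theta_0$. Schwarz's lemma gives a constant $\theta\in(0,\theta_0]$ such that its values at $0$ and $\theta$ differ by at most $\mathcal E(w)/2$. The weights cancel in the data terms, so

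$$\mathcal E(e^{-\theta\Phi}w,e^{\theta\Phi}w)\ge\tfrac12\mathcal E(w).$$

Take $w=e^{\theta\Phi}u$. The left side equals $g(e^{2\theta\Phi}u)=V$, because $\Phi=0$ on $\mathcal D'$. Lemma 2 then gives $\|w\|_*^2\le CV$, and it also gives $\|u'\|_*^2\le CV'$.

Let $\chi$ be a translate of a fixed smooth step with values in $[0,1]$, equal to zero on $(-\infty,J-1]$ and to one on $[J,\infty)$. Put $\psi=1-\chi(\Phi)$. Since $\psi=1$ on $\mathcal D'$,

$$\begin{aligned}V'-V&=\mathcal E(u,\psi u')-\mathcal E'(u',\psi u)\\&=\langle u',\chi(\Phi)u\rangle-\langle u,\chi(\Phi)u'\rangle+\int\psi u\,(u'-\Pi u')\,d\mu.\end{aligned}$$

The second-batch terms have cancelled.

Substitute $u=e^{-\theta\Phi}w$ in the two inner products, and note that $|\chi^{(p)}(t)|\le Ce^{-\theta J}e^{\theta t}$. Lemma 3, with exponent $0$ for the first and $\theta$ for the second, bounds each by $Ce^{-\theta J}\sqrt{VV'}$.

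In the integral, $\psi$ vanishes on resolved leaves. A cell $T$ in an unresolved leaf has $\mu(T)\ell_T^{2\nu}\le B^{-2\nu J}$. With $P_T$ and $b_T$ from Lemma 1 applied to $u'$,

$$\int_T(u'-\Pi u')^2d\mu\le\mu(T)\sup_T|u'-P_T|^2\le B^{-2\nu J}b_T^2.$$

Since $\int u^2d\mu\le V$, the integral is at most $CB^{-\nu J}\sqrt{VV'}$.

Altogether $V'-V\le Ce^{-cJ}V'$. This gives (1) for $J=\lceil C\log(1/\delta)\rceil$ with a sufficiently large $C$.

**Size.** The algorithm records at most $CB^{dJ}(1+|\mathcal T|)$ sums. If all resolved cubes are marked, then $\mathcal T$ has at most $J$ levels, and so $r\le Ce^{CJ}\le\delta^{-C}$.

Otherwise, give each level-0 cube of $\mathcal T$ unit mass. Pass the mass of each split cube equally to its resolved children. A cube of $\mathcal T$ at level $j$ has fewer than $J$ thick proper ancestors, so it receives mass at least $B^{-J}(AB^{d-1})^{-j}$. Level $j$ therefore has at most $CB^JB^{tj}$ cubes of $\mathcal T$, where $t=d-1+\kappa$.

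Since these cubes are resolved, their number is also at most $(n/\tau^2)B^{-2\nu j}$. Summing the smaller bound over $j$ gives

$$|\mathcal T|\le CB^J(1+n/\tau^2)^{t/(t+2\nu)}.$$

Finally, $t/(t+2\nu)\le(d-1)/(2\nu+d-1)+\kappa$. ∎

### Proof of Corollary 1

Since $V[f(x_0)\mid y,z]\le K(0)$, Theorem 1 shows that $r_n(\delta)>r$ whenever $r$ is large enough in terms of $\tau$, $n\ge Cr^{1+2\nu/(d-1)}$, and $\delta<c/L(r)$. Solving for $r$ in each regime gives the lower bounds. The upper bounds follow from Theorem 2 with $\ell=e^{-C/\delta}$, and from Theorem 3 with $\kappa$ arbitrarily small. ∎
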